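# Selecting and Estimating Key Parameters of an Identifiable Block Diagram Can Be Factorially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In system identification, a common response to limited data is to estimate a few key parameters and hold the others at typical values. The root-$n$ theory of this approach assumes a nonsingular information matrix. We ask what remains when that assumption is replaced by identifiability. We consider stable discrete-time linear block diagrams in which each of $p$ parameters occurs once, at most $s\le p/2$ parameters deviate from their typical values, and the transfer function determines such deviations. The noise is Gaussian and the input has bounded power. First, we show that each such diagram has minimax rate $n^{-1/(2L)}$ for some $L\le(12s)^{2s}$. Second, for all large $s$ we construct a diagram with $L\ge(s/(12\log s))^{2s}$, even for adaptively chosen inputs. The worst exponent is therefore $(s!)^{2+o(1)}$. Third, the information matrix of this diagram is nonsingular at every nonzero $s$-sparse deviation, and least squares is uniformly root-$n$ consistent once it is given any $2s-1$ candidates that include the key parameters. The loss is thus caused by selection.

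## 1 Introduction

Identifiability guarantees that noise-free data determine the parameters of a model. It does not say how many noisy observations are needed. The difference matters in physiological models, where many parameters are fitted to a short record of one output.

Yoon et al. [1] address this difficulty by penalizing deviations from typical values. Let $\theta\in\mathbb R^p$ be the vector of deviations, and let $y_i=f_i(\theta)+\epsilon_i$. Their criterion is
$$
Q_n(\theta)=\sum_{i=1}^n\big(y_i-f_i(\theta)\big)^2+n\sum_{k=1}^p p_{\lambda_n}(|\theta_k|). \tag{1.1}
$$
The key parameters are those with $\theta_k\ne0$. Following Fan and Li [2], they prove root-$n$ consistency and oracle properties of a local minimizer for suitable penalties. They then select 5 of 12 parameters in a block diagram of head-neck control. Their motivation is poor identifiability, yet their theorems require the limiting information matrix $\Gamma$ to be positive definite. It is natural to seek a guarantee that needs only identifiability and holds uniformly over sparse deviations.

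No such guarantee exists for arbitrary smooth models, as $f_i(\theta)=\theta^{2k+1}$ shows. A block diagram is much more rigid, because each parameter occupies a single block. Let $z$ be the unit delay and $\Delta=\operatorname{diag}(\theta)$. Separating the unknown blocks from the known part gives
$$
G(z;\theta)=G_0(z)+\mathbf c(z)^T\Delta\big(I-M(z)\Delta\big)^{-1}\mathbf b(z). \tag{1.2}
$$
Gains, lead and lag constants, damping and stiffness enter in this linear fractional way. An unknown delay does not. In (1.2), both numerator and denominator are affine in each parameter.

Several forms of nonregular behavior are known. Leeb and Pötscher [3] showed that estimators with the oracle property are not uniformly root-$n$ consistent, even when least squares is. Rotnitzky et al. [4] obtained slower rates when the information loses one rank, and Jin and Lee [5] studied the Lasso with singular information. For finite mixtures, Heinrich and Kahn [6] found rates $n^{-1/(2L)}$ with $L$ linear in the number of excess components. Recently, Wang and Hao [7] proved Hölder-$\frac12$ stability of nonlinear least squares under a second-order nondegeneracy condition. For linear fractional models, Zhou [8] gave identifiability criteria and measures of sloppiness. These works do not determine how large $L$ can be for (1.2).

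The closest algebraic results concern Łojasiewicz exponents. Kurdyka and Spodzieja [9] bound them for all real polynomial maps. The classical chain $x_2-x_1^d,\dots,x_N-x_{N-1}^d,\ x_N^d$ has exponent $d^N$; see Kollár [10]. However, the chain uses every variable about $d$ times. Giving each use its own block leaves about $2s/d$ variables among $2s$ blocks, and an exponent of only $e^{O(s)}$.

Our contributions are as follows. In Section 2, we state that the worst exponent for (1.2) with $s$ key parameters is $(s!)^{2+o(1)}$. The upper bound combines [9] with the modulus-of-continuity method of Donoho and Liu [11]. The main contribution is the lower bound, constructed in Section 3. To our knowledge, it is the first superexponential lower bound for models in which each parameter occurs once. We store the chain of [10] in the roots of two polynomials, and one feedback loop raises all roots of a polynomial to the $d$-th power at a cost of $O(d)$ extra gains. The loop borrows two classical ideas: Graeffe's root powering [12] and Toom–Cook multiplication by evaluation and interpolation [13].

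## 2 Minimax Rates and Limits of Oracle Properties

Throughout, $p\ge2s\ge2$. We normalize the deviations to $\Theta=[-1,1]^p$. A vector is $s$-sparse if it has at most $s$ nonzero entries, and $\Theta_s$ is the set of $s$-sparse vectors in $\Theta$.

**Assumption 1** (Block diagram).

1. The entries of $G_0,\mathbf b,\mathbf c,M$ are known real rational functions without poles in $|z|\le1$.
2. There is an open set $\Omega\supset\Theta$ such that $\det(I-M(z)\Delta)\ne0$ for $|z|\le1$ and $\theta\in\Omega$.
3. Distinct $s$-sparse vectors in $\Omega$ have distinct transfer functions $G(\cdot\,;\theta)$.

**Assumption 2** (Experiment). The system starts at rest, and $f_i(\theta)=(G(z;\theta)u)_i$. The errors $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$. The input $u_i$ may depend on earlier observations, subject to $\sum_{i=1}^nu_i^2\le n$.

The minimax risk, optimized over both the input and the estimator, is
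$$
R_n=\inf_{u,\hat\theta}\ \sup_{\theta\in\Theta_s}\mathbb E_\theta\|\hat\theta-\theta\|.
$$
We write $\|\cdot\|_\infty$ for the supremum over $|z|=1$. The letter $C$ denotes positive constants that may depend on the diagram, on $s$ and $\sigma$, and on any fixed periodic input.

The matrix determinant lemma gives
$$
G\det(I-M\Delta)=(G_0-1)\det(I-M\Delta)+\det(I-M\Delta+\mathbf b\mathbf c^T\Delta).
$$
In these determinants, $\theta_k$ occurs only in column $k$. Clearing the known denominators, we obtain $G=\mathcal N/\mathcal D$. Here $\mathcal N$ and $\mathcal D$ are real polynomials that are affine in each $\theta_k$, and $\mathcal D\ne0$ for $|z|\le1$, $\theta\in\Omega$. Let $\nu$ bound their degrees in $z$.

We call an input *rich* if it is periodic, satisfies $|u_i|\le1$, and has more than $2\nu$ nonzero discrete Fourier coefficients. An impulse train of period $2\nu+1$ is an example. For a rich input, let
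$$
\Gamma(\theta)=\lim_{n\to\infty}\frac1n\sum_{i=1}^n\nabla f_i(\theta)\nabla f_i(\theta)^T .
$$

The first theorem attaches an exponent to each diagram.

**Theorem 1.** *Under Assumptions 1 and 2, there is a number $L$, depending only on the diagram and $s$, with*
$$1\le L\le2s(12s-3)^{2s-1},$$
*such that the following hold for every rich input and all large $n$.*

*(i) $C^{-1}n^{-1/(2L)}\le R_n\le Cn^{-1/(2L)}$.*

*(ii) Let $p_{\lambda_n}$ be continuous, with $p_{\lambda_n}(0)=0$ and $0\le p_{\lambda_n}\le\pi_n$ on $[0,1]$. A global minimizer $\hat\theta$ of $Q_n$ over $\Theta_s$ satisfies*
$$\sup_{\theta\in\Theta_s}\mathbb E_\theta\|\hat\theta-\theta\|\le C(n^{-1}+\pi_n)^{1/(2L)}.$$

*(iii) For each $\beta>0$, some rule recovers the support with error probability at most $C\beta^{-1}n^{-1/(2L)}$, whenever the nonzero entries of $\theta\in\Theta_s$ have magnitude at least $\beta$.*

*(iv) If all $2s\times2s$ principal submatrices of $\Gamma(\theta)$ are positive definite for all $\theta\in\Theta_s$, then $L=1$.*

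The next theorem is the main result. It shows what can happen when the condition in (iv) fails for one submatrix at one point.

**Theorem 2.** *Let $d\ge2$ be an integer with $m:=s-4d-6\ge1$, and put*
$$\ell=1+d+d^3+d^5+\dots+d^{2m-1}.$$
*There is a diagram satisfying Assumption 1, with known filters of order polynomial in $p$, for which the following hold under Assumption 2.*

*(i) For every rich input, $\Gamma(\theta)$ is positive definite at every $\theta\in\Theta_s\setminus\{0\}$. The matrix $\Gamma(0)$ has rank $p-1$, and all its principal submatrices of order $2s-1$ are positive definite.*

*(ii) Let $S$ be any set of at most $2s-1$ indices. For every rich input, least squares over the vectors of $\Theta_s$ supported in $S$ has risk at most $Cn^{-1/2}$, uniformly over these vectors.*

*(iii) For small $t>0$ there are $\theta(t),\eta(t)\in\Theta_s$ with supports $J=\{1,\dots,s\}$ and $J'=\{s+1,\dots,2s\}$, respectively. All their nonzero entries have magnitude between $t/C$ and $Ct$, and*
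$$\|G(\cdot\,;\theta(t))-G(\cdot\,;\eta(t))\|_\infty\le Ct^{\ell}.$$
*Consequently $L\ge\ell$. Moreover, for every $n$, every input and every selection rule $\hat S$,*
$$P_{\theta(t)}(\hat S\ne J)+P_{\eta(t)}(\hat S\ne J')\ge1-C\sqrt n\,t^{\ell}.$$

**Corollary 1.** *Let $L^*(s,p)$ be the supremum of $L$ over all diagrams satisfying Assumption 1. There is an absolute constant $s_0$ such that, for $s\ge s_0$ and $p\ge2s$,*
$$
\Big(\frac{s}{12\log s}\Big)^{2s}\le L^*(s,p)\le(12s)^{2s}.
$$

**Remark 1.** For a rich input, the first two derivatives of $f_i$ are bounded uniformly in $i$ and $\theta\in\Theta$. By (i), the diagram of Theorem 2 therefore satisfies all of Assumption 1 of [1] at every nonzero $s$-sparse interior point.

**Remark 2.** For the SCAD penalty [2], $\pi_n=O(\lambda_n^2)$. With $\lambda_n=n^{-1/2}\log n$, the estimator in Theorem 1(ii) is minimax up to a logarithmic factor.

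Theorem 1 is proved in Appendix A. Theorem 2 and Corollary 1 are proved in Appendix D.

## 3 Construction of Slow Block Diagrams

We build two subsystems whose responses come extremely close without coinciding. We then connect them into one identifiable diagram.

### 3.1 Combining outputs

Long delays allow one output to carry several.

**Lemma 1.** *Let $\Phi_k=\mathcal N_k/\mathcal D_0$ for $0\le k\le K$, where $\mathcal N_k$ and $\mathcal D_0$ are polynomials in $(z,\theta)$ of degree less than $\Lambda/2$ in $z$. Put $\Phi=\sum_kz^{k\Lambda}\Phi_k$, and consider parameter values at which $\mathcal D_0$ is not the zero polynomial in $z$. Two such values give the same $\Phi$ if and only if they give the same $\Phi_k$ for all $k$. A directional derivative of $\Phi$ in $\theta$ vanishes identically in $z$ if and only if that of every $\Phi_k$ does.*

### 3.2 An exponential example

We begin with a simple example that applies already at $s=5$. Let $p=2s$ and
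$$
G_1=\prod_{k=1}^{s}\big(1+\theta_kz^{2^{k-1}}\big)-1,\qquad
G_2=\Big[(1-\theta_{s+1}z)\prod_{k=s+2}^{2s}\big(1+\theta_kz^{2^{k-2}}\big)\Big]^{-1}-1 .
$$
Take $G=G_1+G_2(1+z^\Lambda G_1)$ with $\Lambda$ large. Each gain occurs once, because the output of $G_1$ is simply added, after a delay, to the input of $G_2$. The diagram is stable for $|\theta_k|<1$, and we rescale $[-\frac12,\frac12]^p$ to $\Theta$.

By Lemma 1, $G$ determines $G_1+G_2$ and $G_1G_2$, and hence the unordered pair $\{G_1,G_2\}$. Since $G_1$ is a polynomial, while $G_2$ is a polynomial only when it is zero, $G$ determines both. The gains are coefficients of $1+G_1$ and $(1+G_2)^{-1}$, up to sign, so Assumption 1 holds.

Now give each gain the value $t^e$, where $z^e$ is the delay it multiplies. The product telescopes:
$$(1+G_1)/(1+G_2)=1-(tz)^{2^{2s-1}}.$$
Switching on only the first group or only the second therefore gives responses that differ by $O(t^{2^{2s-1}})$. By (A.1) and (A.2) below, $L\ge2^{2s-1}$. With five key parameters, the number used in [1], this gives $R_n\ge C^{-1}n^{-1/1024}$.

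Here each gain doubles the exponent. In the remaining subsections, almost every gain multiplies it by $d$.

### 3.3 A root-powering block

Fix $d\ge2$ and a real constant $\kappa$. With an auxiliary indeterminate $X$, put
$$
D=2d+2,\qquad\zeta=3+z,\qquad\Pi(X)=(X^d-\zeta)(X-\zeta).
$$
For $|z|\le1$, the $d+1$ roots of $\Pi$ are distinct. For a polynomial $W(X)$, let $\mathcal HW$ be the polynomial of degree less than $D$ such that
$$
(\mathcal HW)(\alpha)=W(\alpha),\qquad(\mathcal HW)'(\alpha)=0\qquad\text{at every root }\alpha\text{ of }\Pi .
$$

A block of size $N>D$ has gains $x_1,\dots,x_N$. They define a unique polynomial
$$
P(X)=1+\sum_{k=1}^Na_kX^k\quad\text{with}\quad P(j)=1+x_j\quad(1\le j\le N).
$$
Thus $a_1,\dots,a_N$ are linear coordinates for the gains.

The transfer functions from the input to the internal signals are the coefficients of two polynomials, $g(X)$ and $W(X)=\sum_{k=1}^Nw_kX^k$. They are defined by the loop
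$$
g=1+\kappa\Pi^2-\mathcal HW,\qquad W(j)=x_j\,g(j)\quad(1\le j\le N). \tag{3.1}
$$
Each gain occurs once in (3.1). With $w_k=0$ for $k>N$, the four outputs are
$$
A=-\sum_kk\,w_k\zeta^k,\quad B=-\sum_kdk\,w_{dk}\zeta^k,\quad E=\sum_k(k-1)w_k\zeta^k,\quad T=w_N. \tag{3.2}
$$
Write $\phi(r)=r\zeta/(1-r\zeta)$.

**Lemma 2.** *The four outputs have the form $\mathbf c^T\Delta(I-M\Delta)^{-1}\mathbf b$ with $\Delta=\operatorname{diag}(x)$ and common $\mathbf b,M$. The known filters satisfy Assumption 1(1). For $x$ near zero, the following hold.*

*(i) If $P=\prod_i(1-r_iX)$ has degree at most $N-D$, then*
$$A=\sum_i\phi(r_i),\qquad B=\sum_i\phi(r_i^d),\qquad T=\kappa a_{N-D}.$$
*If $\deg P\le1$, then also $E=0$.*

*(ii) If $\kappa=0$, the linear parts of the outputs at $x=0$ are obtained by replacing $w_k$ with $a_k$ in (3.2). No degree restriction is needed for this.*

### 3.4 Two subsystems in close contact

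We use three blocks, of sizes
$$N_1=s,\qquad N_2=s-D-1,\qquad N_3=D+1.$$
Then $N_1-D\ge m$, $N_2-D=m+1$ and $N_3-D=1$. Block 1 carries the parameters indexed by $J$, and blocks 2 and 3 together carry those indexed by $J'$. Each remaining parameter multiplies the input directly.

Let $J^+=\{1,\dots,p\}\setminus J'$, $x=\theta_{J^+}$ and $x'=\theta_{J'}$. With subscripts denoting blocks, define
$$
\begin{aligned}
F_1(x)&=(B_1,\ A_1,\ 0,\ 0,\ \theta_{2s+1},\dots,\theta_p),\\
F_2(x')&=(A_2-A_3,\ B_2-B_3+A_3,\ E_3,\ T_2,\ 0,\dots,0).
\end{aligned}
$$
Let $\gamma(t)=(x(t),x'(t))$ be the curve on which $\theta_k=0$ for $k>2s$ and
$$
P_1=\prod_{i=0}^{m-1}\big(1-t^{d^{2i}}X\big),\qquad
P_2=(1-tX)\prod_{i=0}^{m-1}\big(1-t^{d^{2i+1}}X\big),\qquad
P_3=1-tX .
$$
On this curve, the $j$-th gain of each block is $-jt+O(t^2)$. Lemma 2(i) applies to all three blocks and gives
$$
B_1=A_2-A_3=\sum_{i=0}^{m-1}\phi\big(t^{d^{2i+1}}\big),\qquad
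B_2-B_3+A_3=\sum_{i=0}^{m}\phi\big(t^{d^{2i}}\big)=A_1+\phi\big(t^{d^{2m}}\big).
$$
Therefore, identically in $z$,
$$
F_2(x'(t))-F_1(x(t))=\Big(0,\ \phi\big(t^{d^{2m}}\big),\ 0,\ (-1)^{m+1}\kappa t^{\ell},\ 0,\dots,0\Big). \tag{3.3}
$$
We also have
$$
3\le\ell<1+\tfrac43d^{2m-1}<d^{2m}. \tag{3.4}
$$

The next lemma shows that the contact occurs in only one direction and is never exact away from zero.

**Lemma 3.** *For every sufficiently small $\kappa\ne0$, the following hold.*

*(i) The derivative of $F_1(x)+F_2(x')$ at zero has a one-dimensional kernel, spanned by a vector with support exactly $J\cup J'$.*

*(ii) In a neighborhood of zero, $F_1(x)=F_2(x')$ holds only for $x=0$, $x'=0$.*

Lemmas 1 and 2 are proved in Appendix B, and Lemma 3 in Appendix C. Appendix D completes the diagram by feeding delayed signals from the first subsystem into the second. These connections contribute nothing when either subsystem is at its typical values. Otherwise they reveal which parameters deviate.

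## 4 Discussion

In linear regression, identifiability of $s$-sparse vectors means that every $2s$ columns are independent, and a root-$n$ rate follows. For block diagrams, the column condition remains sufficient by Theorem 1(iv). Theorem 2 shows that $2s$ cannot be lowered to $2s-1$, even when identifiability is assumed as well.

Our results do not contradict the pointwise theorems of [1], whose assumptions on the model hold at both $\theta(t)$ and $\eta(t)$. They show how late those asymptotics can begin. Under the condition of Theorem 1(iv), $O(t^{-2})$ observations suffice to select deviations of size $t$. For our diagram, reliable selection at both points needs at least a constant times $t^{-2\ell}$ observations, although the two supports are disjoint. No penalty, optimizer or input design avoids this.

The results have some limits. They describe the worst diagram, and we make no claim that the head-neck model behaves in this way. The constants depend on the diagram. Theorem 2 needs $s\ge15$, so smaller $s$ is covered only by Section 3.2. The loops in (3.1) are stable and well posed but have direct feedthrough. Finally, the bounds in Corollary 1 differ by the factor $(144\log s)^{2s}$, so they determine only the leading term of $\log L^*$.

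## 5 Conclusions

For stable linear block diagrams in which each parameter occurs once, identifiability of $s$-sparse deviations always gives a minimax rate $n^{-1/(2L)}$. The worst exponent satisfies $\log L^*\sim2s\log s$. This order is reached by a diagram whose information matrix, among sparse deviations, is singular only at the typical values. It remains open whether $L^*=(s!)^2e^{O(s)}$, and whether factorial exponents occur without feedback through the unknown blocks.

## Appendix A Proof of Theorem 1

**The exponent.** Let $h(\theta,\eta)$ be the coefficient vector of
$$\mathcal N(z;\theta)\mathcal D(z;\eta)-\mathcal N(z;\eta)\mathcal D(z;\theta),$$
a polynomial of degree at most $2\nu$ in $z$. On $\{|z|=1\}\times\Theta$, $|\mathcal D|$ is bounded above and away from zero. Equivalence of norms gives
$$
C^{-1}\|h(\theta,\eta)\|\le\|G(\cdot\,;\theta)-G(\cdot\,;\eta)\|_\infty\le C\|h(\theta,\eta)\|\qquad(\theta,\eta\in\Theta). \tag{A.1}
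$$
The same holds if the supremum is taken over a fixed set of more than $2\nu$ points of the circle. Define
$$
\omega(\delta)=\max\{\|\theta-\eta\|:\ \theta,\eta\in\Theta_s,\ \|h(\theta,\eta)\|\le\delta\}.
$$
By compactness and Assumption 1(3), $\omega(\delta)\to0$ as $\delta\to0$. Since $h(\theta,0)=O(\|\theta\|)$, we have $\omega(\delta)\ge\delta/C$ for small $\delta$.

The function $\omega$ is semialgebraic. A positive semialgebraic function of one variable is asymptotic at $0+$ to a positive multiple of a rational power [14]. Hence $\omega(\delta)\sim a\delta^{1/L}$ for some $a>0$ and $1\le L<\infty$. In particular,
$$
\|\theta-\eta\|\le C\|h(\theta,\eta)\|^{1/L}\qquad(\theta,\eta\in\Theta_s). \tag{A.2}
$$

**The bound on $L$.** We use the following theorem of [9]. For a real polynomial map $F$ of degree $e\ge1$ on $\mathbb R^N$ with nonempty zero set, there is $C$ such that, for all $x\in\mathbb R^N$,
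$$
\|F(x)\|\ge C^{-1}\Big(\frac{\operatorname{dist}(x,F^{-1}(0))}{1+\|x\|^2}\Big)^{e(6e-3)^{N-1}}.
$$
Fix index sets $S,S'$ of size $s$, and restrict $h$ to $\theta$ supported in $S$ and $\eta$ supported in $S'$. This is a nonconstant polynomial map of degree at most $2s$ in $2s$ variables. Let $Z$ be its zero set.

For such $\theta,\eta\in\Theta$ we have $\|\theta-\eta\|\le C\operatorname{dist}((\theta,\eta),Z)$. Indeed, a point of $Z$ in $\Omega\times\Omega$ has the form $(\xi,\xi)$ by Assumption 1(3), and the other points of $Z$ are bounded away from $\Theta\times\Theta$. There are finitely many pairs $S,S'$. Hence $\omega(\delta)\le C\delta^{1/L_1}$ with $L_1=2s(12s-3)^{2s-1}$, so $L\le L_1$.

**Lower bound in (i).** Fix an input rule. The chain rule for Kullback–Leibler divergence gives
$$
\mathrm{KL}(P_\theta,P_\eta)=\frac1{2\sigma^2}\,\mathbb E_\theta\sum_{i=1}^n\big(f_i(\theta)-f_i(\eta)\big)^2\le\frac{n}{2\sigma^2}\|G(\cdot\,;\theta)-G(\cdot\,;\eta)\|_\infty^2 .
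$$
The inequality holds for each realized input, because the energy gain of a stable causal filter is at most its squared supremum norm. By Pinsker's inequality,
$$
\mathrm{TV}(P_\theta,P_\eta)\le\frac{\sqrt n}{2\sigma}\|G(\cdot\,;\theta)-G(\cdot\,;\eta)\|_\infty. \tag{A.3}
$$
Take a pair attaining $\omega(\delta_0n^{-1/2})$. For a small constant $\delta_0$, (A.1) and (A.3) give $\mathrm{TV}\le\frac12$. The triangle inequality then yields
$$
\mathbb E_\theta\|\hat\theta-\theta\|+\mathbb E_\eta\|\hat\theta-\eta\|\ge(1-\mathrm{TV})\|\theta-\eta\|\ge\tfrac12\,\omega(\delta_0n^{-1/2}),
$$
which proves the lower bound.

**Proof of (ii), (iii) and the upper bound in (i).** Fix a rich input of period $q$, and let $n\ge q$. By compactness, $\mathcal D$ has no zeros in a disc of radius greater than one, for all $\theta\in\Theta$. Hence
$$f_i(\theta)=\bar f_i(\theta)+O(\varrho^i)$$
uniformly on $\Theta$, where $\varrho<1$ and $\bar f$ is the periodic steady-state response. The same holds for derivatives in $\theta$.

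Regard $f$, $\bar f$ and $\epsilon$ as vectors in $\mathbb R^n$, and let $\theta$ be the true value. Parseval's identity and the statement after (A.1) give
$$
r^2:=\|\bar f(\hat\theta)-\bar f(\theta)\|^2\ge C^{-1}n\,\|h(\hat\theta,\theta)\|^2 .
$$
From $Q_n(\hat\theta)\le Q_n(\theta)$ we obtain
$$
\|f(\hat\theta)-f(\theta)\|^2\le2\langle\epsilon,f(\hat\theta)-f(\theta)\rangle+ns\pi_n .
$$
Let $\mathcal P$ be the orthogonal projection onto $q$-periodic vectors. Replacing $f$ by $\bar f$ gives
$$
r^2\le4\|\mathcal P\epsilon\|\,r+C\sum_{i=1}^n\varrho^i|\epsilon_i|+2ns\pi_n+C .
$$
Now $4\|\mathcal P\epsilon\|r\le r^2/2+8\|\mathcal P\epsilon\|^2$ and $\mathbb E\|\mathcal P\epsilon\|^2=q\sigma^2$. Therefore
$$
\mathbb E_\theta\|h(\hat\theta,\theta)\|^2\le C(n^{-1}+\pi_n). \tag{A.4}
$$
This argument applies to minimization over any compact subset of $\Theta_s$ containing $\theta$.

Part (ii) follows from (A.2), (A.4) and Jensen's inequality. The zero penalty gives the upper bound in (i). For (iii), select the indices at which this unpenalized estimator exceeds $\beta/2$ in magnitude, and apply Markov's inequality.

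**Proof of (iv).** By Parseval's identity, $v^T\Gamma(\theta)v$ is a positively weighted sum of $|\partial_vG(z;\theta)|^2$ over more than $2\nu$ points $z$. The polynomial $\mathcal D^2\partial_vG$ has degree at most $2\nu$ in $z$. Thus
$$
v^T\Gamma(\theta)v=0\iff\partial_vG(\cdot\,;\theta)\equiv0. \tag{A.5}
$$
Suppose that $\|h(\theta^{(k)},\eta^{(k)})\|/\|\theta^{(k)}-\eta^{(k)}\|\to0$ for a sequence of pairs of distinct points in $\Theta_s$. Pass to a subsequence along which both points converge and their normalized difference converges to a unit vector $v$.

By Assumption 1(3), the two points have the same limit $\theta^*\in\Theta_s$. Continuous differentiability and (A.1) give $\partial_vG(\cdot\,;\theta^*)\equiv0$. Since $v$ is $2s$-sparse, this contradicts (A.5) and the hypothesis. Hence $\|\theta-\eta\|\le C\|h(\theta,\eta)\|$ on $\Theta_s$, and $L=1$. ∎

## Appendix B Proofs of Lemmas 1 and 2

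**Proof of Lemma 1.** Multiply $\Phi(z;\theta)-\Phi(z;\eta)$ by $\mathcal D_0(z;\theta)\mathcal D_0(z;\eta)$, or multiply $\partial_v\Phi$ by $\mathcal D_0^2$. In either case the $k$-th summand becomes $z^{k\Lambda}$ times a polynomial of degree less than $\Lambda$. Different summands involve disjoint sets of powers of $z$, so the sum vanishes exactly when each summand does. ∎

**Proof of Lemma 2.** The conditions defining $\mathcal HW$ say that $\Pi$ divides both $\mathcal HW-W$ and $(\mathcal HW)'$. Since $\Pi$ is monic in $X$, these are $D$ linear equations over $\mathbb R[z]$ for the $D$ coefficients of $\mathcal HW$. By Hermite interpolation, they are uniquely solvable at every $|z|\le1$. Cramer's rule shows that the matrix of $\mathcal H$ is real rational without poles there.

Let $\mathcal I$ send a vector in $\mathbb C^N$ to the polynomial in $\operatorname{span}(X,\dots,X^N)$ with those values at $1,\dots,N$. Let $\mathcal V$ denote evaluation at these points. The vector $\mathbf e=\mathcal Vg$ of signals entering the gains satisfies $W=\mathcal I\Delta\mathbf e$ and
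$$
\mathbf e=\mathbf b+M\Delta\mathbf e,\qquad\mathbf b=\mathcal V(1+\kappa\Pi^2),\qquad M=-\mathcal V\mathcal H\mathcal I .
$$
For small $x$, this has a unique solution for all $|z|\le1$. Each output is a linear function of $\Delta\mathbf e$ with coefficients in $\mathbb R[z]$. This proves the first assertion.

For (i), note that $\deg g\le D$ and that the coefficient of $X^D$ in $g$ is $\kappa$. So $(P-1)g$ lies in $\operatorname{span}(X,\dots,X^N)$, and it takes the value $x_jg(j)$ at $j$. Hence
$$W=(P-1)g,\qquad T=\kappa a_{N-D}.$$
At a root $\alpha$ of $\Pi$, (3.1) gives $g(\alpha)=1-W(\alpha)$ and $g'(\alpha)=0$. Therefore $g(\alpha)=1/P(\alpha)$, and
$$
-\alpha W'(\alpha)=-\frac{\alpha P'(\alpha)}{P(\alpha)}=\sum_i\frac{r_i\alpha}{1-r_i\alpha}. \tag{B.1}
$$
At $\alpha=\zeta$, this is the formula for $A$.

Next, average (B.1) over the $d$ roots of $X^d=\zeta$. The average of $\alpha^k$ is $\zeta^{k/d}$ if $d$ divides $k$, and zero otherwise. The left side therefore becomes $B$. Expanding the geometric series, the right side becomes $\sum_i\phi(r_i^d)$.

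Finally, $E=(\zeta P'(\zeta)-P(\zeta)+1)\,g(\zeta)$, which vanishes if $\deg P\le1$.

For (ii), $\kappa=0$ gives $g=1+O(\|x\|)$. Thus $W=\mathcal Ix+O(\|x\|^2)=P-1+O(\|x\|^2)$. ∎

## Appendix C Proof of Lemma 3

Let $\Psi(x,x')$ be $F_2(x')-F_1(x)$ with its fourth component deleted.

**Proof of (i).** First take $\kappa=0$. Consider a vector in the kernel of the derivative of $\Psi$ at zero. Its entries beyond $2s$ vanish. Let $a_k,a_k',a_k''$ be its coefficient coordinates in blocks 1, 2 and 3, set to zero beyond the size of the block, and put $e_k=a_k'-a_k''$. Apply Lemma 2(ii) to the first three components of $\Psi$ and compare powers of $\zeta$. For all $k\ge1$, we get
$$
e_k=d\,a_{dk},\qquad a_k=d\,e_{dk}+a_k'',\qquad(k-1)a_k''=0 .
$$
For $k\ge2$, these equations give $a_k''=0$ and $a_k=d^2a_{d^2k}$. Iterating until the index exceeds $s$ gives $a_k=0$. Then every $e_k$ is zero, so the only possible nonzero coordinates are $a_1=a_1'=a_1''$. The derivative therefore has rank at least $p-1$.

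This derivative is an affine function of $\kappa$, with values in a fixed finite-dimensional space of linear maps. Its rank thus remains at least $p-1$ for small $\kappa$. Fix such a $\kappa\ne0$.

By (3.3) and (3.4), the tangent $\dot\gamma(0)$ lies in the kernel of the derivative of $F_2-F_1$. It therefore spans that kernel, and also the kernel for $\Psi$. Its entries in each block are $-1,-2,\dots$, so its support is $J\cup J'$. Changing the sign of $x$ proves (i).

**Proof of (ii).** Evaluations at real $z\in(-1,1)$ separate polynomials. We can therefore choose $p-1$ such evaluations of components of $\Psi$ whose derivatives at zero are linearly independent. Call the resulting map $\Psi_0$.

Let $\tau$ be minus the coefficient of $X$ in $P_3$. It is a linear function of the gains, and $\tau(\gamma(t))=t$. So $(\Psi_0,\tau)$ has an invertible derivative at zero and is bi-Lipschitz near zero.

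Suppose that $F_1(x)=F_2(x')$ with $(x,x')$ sufficiently small, and put $t=\tau(x,x')$. Then $\Psi_0(x,x')=0$, and (3.3) gives
$$
\|(x,x')-\gamma(t)\|\le C\|\Psi_0(\gamma(t))\|\le C|t|^{d^{2m}}. \tag{C.1}
$$
The fourth component of $F_2-F_1$, evaluated at $z=0$, is Lipschitz near zero. It vanishes at $(x,x')$ and has magnitude $|\kappa||t|^\ell$ at $\gamma(t)$. Hence $|\kappa||t|^\ell\le C|t|^{d^{2m}}$. By (3.4), this forces $t=0$ in a small enough neighborhood. Then (C.1) gives $(x,x')=0$. ∎

## Appendix D Proofs of Theorem 2 and Corollary 1

**The diagram.** Fix $\kappa$ as in Lemma 3, and write $F(\theta)=F_1(x)+F_2(x')$. Combine the components of $F$ by Lemma 1. The result is $G_1(x)+G_2(x')$, where
$$
G_k=\mathbf c_k^T\Delta_k(I-M_k\Delta_k)^{-1}\mathbf b_k,\qquad\Delta_1=\operatorname{diag}(x),\quad\Delta_2=\operatorname{diag}(x').
$$
Order the parameters as $(x,x')$, and define (1.2) by $G_0=0$ and
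$$
\mathbf b=\begin{pmatrix}\mathbf b_1\\\mathbf b_2\end{pmatrix},\qquad
\mathbf c=\begin{pmatrix}\mathbf c_1\\\mathbf c_2\end{pmatrix},\qquad
M=\begin{pmatrix}M_1&0\\K&M_2\end{pmatrix}.
$$
Block inversion gives $G=G_1+G_2+V^TKU$, where
$$
U=\Delta_1(I-M_1\Delta_1)^{-1}\mathbf b_1,\qquad V^T=\mathbf c_2^T(I-\Delta_2M_2)^{-1}\Delta_2 .
$$
Take the entries of $K$ to be $z^{\Lambda'},z^{2\Lambda'},\dots$, with $\Lambda'$ large enough for a second application of Lemma 1. Then $G$ is equivalent, for both equality of values and vanishing of directional derivatives, to the list
$$
F(\theta),\qquad U_iV_j\quad(i\in J^+,\ j\in J'). \tag{D.1}
$$
By Cramer's rule, the degrees in $z$ at each of these steps are polynomial in $p$.

We can write $U_i=\theta_i\tilde U_i$ and $V_j=\theta_j\tilde V_j$. At $\theta=0$, $\tilde U_i$ is the entry of $\mathbf b$ belonging to $\theta_i$, and $\tilde V_j$ is the entry of $\mathbf c$ belonging to $\theta_j$. The derivative $\partial G/\partial\theta_k$ at zero is the product of the two entries belonging to $\theta_k$. It is nonzero by Lemmas 1 and 3(i). Hence there is $z_0\in(-1,1)$ at which no entry of $\mathbf b$ or $\mathbf c$ vanishes.

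Choose $\rho>0$ so small that the following hold on $(-2\rho,2\rho)^p$.

(a) $\|M(z)\Delta\|<1$ for $|z|\le1$.

(b) The conclusion of Lemma 3(ii) holds.

(c) All $\tilde U_i$ and $\tilde V_j$ are nonzero at $z_0$.

(d) For every index set $S$ not containing $J\cup J'$, the restriction of $F$ to vectors supported in $S$ is injective and has an injective derivative.

Property (d) follows from Lemma 3(i) and the inverse function theorem. It applies to $J^+$, to $J'$, and to every set of at most $s$ indices. Property (a) gives stability.

**Identifiability.** Let $\theta,\eta$ be $s$-sparse vectors in this cube with the same list (D.1). By (c), $U_iV_j\not\equiv0$ exactly when $\theta_i\theta_j\ne0$.

If the support of $\theta$ meets both $J^+$ and $J'$, the nonzero products determine that support. Then $\eta$ has the same support, and (d) gives $\theta=\eta$.

Otherwise all products vanish, and each of $\theta,\eta$ is supported in $J^+$ or in $J'$. If both are supported in the same set, (d) gives $\theta=\eta$. If one is supported in $J^+$ and the other in $J'$, (b) gives $\theta=\eta=0$.

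**Proof of (i).** At zero, the products in (D.1) have zero derivative. By (A.5) and Lemma 3(i), the kernel of $\Gamma(0)$ is spanned by a vector with exactly $2s$ nonzero entries. This proves both claims about $\Gamma(0)$.

Now let $\theta\ne0$ be $s$-sparse, and suppose that $\partial_vG(\cdot\,;\theta)\equiv0$. Let $i\in J^+$ and $j\in J'$. If $\theta_i\ne0$ and $\theta_j=0$, then
$$0=\partial_v(U_iV_j)=\theta_iv_j\tilde U_i\tilde V_j,$$
so $v_j=0$. Symmetrically, $\theta_j\ne0$ and $\theta_i=0$ imply $v_i=0$.

If the support of $\theta$ meets both sets, $v$ is therefore supported within it. If $\theta$ is supported in one of $J^+,J'$, then $v$ is supported in the same set. In each case (d) gives $v=0$, and $\Gamma(\theta)$ is positive definite by (A.5).

Finally, replace $(M,\mathbf c)$ by $(\rho M,\rho\mathbf c)$. This replaces $G(z;\theta)$ by $G(z;\rho\theta)$. Assumption 1 now holds with $\Omega=(-2,2)^p$, and (i) is preserved.

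**Proof of (ii).** Repeat the compactness argument for Theorem 1(iv) with both sequences supported in $S$. The limiting direction $v$ then has at most $2s-1$ nonzero entries, so (i) excludes $\partial_vG\equiv0$. Thus $\|\theta-\eta\|\le C\|h(\theta,\eta)\|$ for vectors of $\Theta_s$ supported in $S$. The claim follows from (A.4) with $\pi_n=0$.

**Proof of (iii).** Put $\theta(t)=\rho^{-1}(x(t),0)$ and $\eta(t)=\rho^{-1}(0,x'(t))$. The $j$-th gain of each block on $\gamma(t)$ is $-jt+O(t^2)$, which gives the stated supports and magnitudes.

At both points $V^TKU=0$. The difference of the transfer functions is therefore $G_1(x(t))-G_2(x'(t))$. Up to sign, this is a sum of delayed components of (3.3), so its supremum norm is at most $Ct^\ell$ by (3.4).

Now (A.1) and (A.2) give $t\le Ct^{\ell/L}$ for small $t$, and hence $L\ge\ell$. The two selection error probabilities sum to at least $1-\mathrm{TV}(P_{\theta(t)},P_{\eta(t)})$, and (A.3) completes the proof. ∎

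**Proof of Corollary 1.** The upper bound follows from Theorem 1. For the lower bound, take $d=\lfloor s/(4\log s)\rfloor$. For large $s$, we have $d\ge2$ and $m\ge s-s/\log s-6\ge1$. Then
$$
\log\ell\ge(2m-1)\log d\ge2s\Big(\log\frac{s}{4\log s}-1-o(1)\Big).
$$
Since $4e<12$, Theorem 2 gives the result. ∎
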